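\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Keeping the Odds: Catch-Up and the Longest Games in Service Sports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players win the points that they serve independently, with probabilities $p$ and $q$. Brams, Ismail, Kilgour, and Stromquist showed that in a Win-by-One game the Catch-Up Rule (\textit{CR}, loser serves) gives the same odds as the Standard Rule (\textit{SR}, winner serves), and a greater expected length when $p+q>1$. We determine all serving rules, including randomized and history-dependent ones, that keep these odds for every $p$ and $q$. When $p+q>1$, \textit{CR} is the unique longest of them, in distribution as well as in expectation. Under Win-by-Two, where \textit{CR} changes the odds, a simple modification keeps them exactly; when $p+q>1$, no rule that keeps the odds under both scoring systems is longer. Finally, if $p,q>\frac12$ and the win probability may move by $\varepsilon\le\frac12$, the expected margin of a Win-by-One game can be held to $O(\log(1/\varepsilon))$, whatever the winning score. For $p\ne q$ and sufficiently long games, this order is best possible.
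\end{abstract}

\section{Introduction}

A sport that wants closer games can change the way it assigns the serve. Players are more likely to accept such a change if it leaves their chances of winning alone. How much can be achieved under this restriction?

Brams, Ismail, Kilgour, and Stromquist \cite{biks} compared two rules, in both of which a player called $A$ serves first:
\begin{itemize}
\item Standard Rule (\textit{SR}): Whoever wins a point serves the next one.
\item Catch-Up Rule (\textit{CR}): Whoever loses a point serves the next one.
\end{itemize}
Their main result concerns Win-by-One games, which end when a player reaches $k+1$ points. It says that the two rules give the same win probabilities, and that \textit{CR} gives the greater expected length exactly when serving is an advantage \cite[Theorems 1 and 2]{biks}. This leaves open whether some third rule does better still. It also does not extend to Win-by-Two, the scoring system of most service sports, under which \textit{CR} changes the odds.

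We replace the comparison of two rules by a comparison of all rules. Call a rule \emph{neutral} if it gives the same Win-by-One probabilities as \textit{SR} for players of every strength. We show that a rule is neutral if and only if it never lets $A$ serve more than $k+1$ times or his opponent more than $k$ times. The ``if'' part goes back to Kingston \cite{kingston} and Anderson \cite{anderson}; our contribution is the converse. We then show that, when serving is an advantage, \textit{CR} is the unique longest neutral rule and \textit{SR} the unique shortest. The comparison holds for the whole distribution of the length, even conditional on the winner.

Two further results use new rules:
\begin{itemize}
\item Game-Point Rule (\textit{GR}): Follow \textit{CR}, except that the winner of a point serves next if he or she now has at least $k$ points.
\item Margin Rule (\textit{MR}): A player who trails by $M$ or more points serves. If there is no such player, the one who has served less often serves, with ties going to $A$.
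\end{itemize}
\textit{GR} has exactly the win probabilities of \textit{SR} under both Win-by-One and Win-by-Two. We find all rules with this property and show that, when serving is an advantage, none is longer than \textit{GR}.

\textit{MR} measures the cost of insisting on exactness under Win-by-One. Suppose that each player is more likely than not to win on serve. Under every neutral rule, the expected margin of victory grows without bound as $k$ increases. Under \textit{MR} it is at most $M$ plus a constant, and the change in the win probabilities is exponentially small in $M$. For players of unequal strength, we show that this trade-off is optimal up to constant factors.

\section{Win-by-One}

\subsection{Probability of Winning}

We use the model of \cite{biks}. Players $A$ (he) and $B$ (she) win the points that they serve with probabilities $p$ and $q$, independently of the past, where $0<p,q<1$. Put
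\[ r=1-q,\qquad \delta=p+q-1=p-r. \]
Thus $r$ is the probability that $A$ wins a point as receiver, and serving is an advantage when $\delta>0$. Fix $k\ge1$. A Best-of-$(2k+1)$ game goes to the first player with $k+1$ points.

A \emph{history} lists the server and the winner of each point played so far. A \emph{serving rule} $R$ assigns to each history, including the empty one, a probability that $A$ serves next. It may depend on $k$, but not on $p$ or $q$. We identify rules that differ only at histories of probability zero. Write $Pr_R(A)$ for the probability that $A$ wins and $EL_R$ for the expected number of points played. Then $R$ is neutral if $Pr_R(A)=Pr_{SR}(A)$ for all $p$ and $q$.

Best-of-3 shows how win probabilities reveal the number of serves. Under the rule \textit{TRb} of \cite{biks}, the trailing player serves, and keeps the serve on drawing level. In terms of $p$ and $r$,
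\[ Pr_{SR}(A)=p^2+2pr-2p^2r,\qquad Pr_{TRb}(A)=p^2+2pr-p^3-pr^2. \]
The cubic terms come from the two ways of reaching 1--1. Under \textit{SR}, both give $A$ two of the three serves, and each contributes $-p^2r$. Under \textit{TRb}, one gives him three serves and the other gives him one, and they contribute $-p^3$ and $-pr^2$. These terms all have the same sign, so too many serves in one game cannot be offset by too few in another. The same is true for every $k$.

\begin{theorem}\label{t1}
For a serving rule $R$ in a Best-of-$(2k+1)$ game, the following are equivalent:
\begin{enumerate}
\item[(a)] $R$ is neutral.
\item[(b)] $Pr_R(A)=Pr_{SR}(A)$ on some nonempty open set of pairs $(p,q)$.
\item[(c)] With probability one, $A$ serves at most $k+1$ times and $B$ at most $k$ times.
\end{enumerate}
\end{theorem}

All four of our theorems are proved in the Appendix. Kingston \cite{kingston} discovered that \textit{SR} gives the same odds as alternating serves. Anderson \cite{anderson} explained this by having the players use up quotas of $k+1$ and $k$ serves after the game is decided. His argument, a version of which is used for \textit{CR} in \cite{biks}, shows that (c) implies (a). For the converse we read off the terms of highest degree, a device familiar from the study of decision trees \cite{bdw}.

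One consequence is that, for $k\ge2$, no neutral rule always gives the serve to a trailing player. If $A$ lost the first $k$ points and won the next $k$, such a rule would have him serve points $2$ through $2k$, and likewise for $B$. Whoever served first could therefore serve $2k>k+1$ times.

\subsection{Length of a Game}

The length of a game is $k+1$ plus the loser's score. For $C=A$ or $B$, let $F_R(C,j)$ be the probability that $C$ wins and the opponent scores at most $j$ points. Smaller values mean closer games. In Best-of-3, for example, $F_{SR}(A,0)=p^2$ and $F_{CR}(A,0)=pr$. To reduce this probability to $r^2$, a rule would have to let $B$ serve twice, which Theorem~\ref{t1} forbids.

\begin{theorem}\label{t2}
Let $R$ be a neutral rule for a Best-of-$(2k+1)$ game, and fix $p$ and $q$ with $p+q>1$. Then
\begin{equation}\label{order}
F_{CR}(C,j)\le F_R(C,j)\le F_{SR}(C,j)
\end{equation}
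for both players $C$ and all $j$. Moreover, $EL_R<EL_{CR}$ unless $R$ is \textit{CR}, and $EL_R>EL_{SR}$ unless $R$ is \textit{SR}. If $p+q<1$, all these inequalities are reversed.
\end{theorem}

The inequality $EL_{SR}<EL_{CR}$ is Theorem 2 of \cite{biks}. The distribution of the score under \textit{SR} is studied in \cite{ar,ps}. Once the quotas are known, choosing servers amounts to choosing an order in which to inspect $2k+1$ independent bits until their majority is known. The order that minimizes the expected number of inspections is known from reliability theory \cite{bendov,sb}; see also \cite{kk}. The minimality of $EL_{SR}$ among rules obeying the quotas is a special case of that work, which also uses the idea of treating the two possible outcomes separately.

The reason for Theorem~\ref{t2} is that under \textit{SR} the winner always exhausts his or her quota, whereas under \textit{CR} the loser does. This observation also gives exact formulas, and with them the simpler proof of $EL_{SR}<EL_{CR}$ requested in \cite{biks}. Here and below, binomial variables in a sum are independent.

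\begin{cor}\label{c1}
Let $X=\Bin(k+1,p)+\Bin(k,r)$, $\mu_A=E(X-k-1)^+$, and $\mu_B=E(k-X)^+$. Then
\[ EL_{CR}=2k+1-\frac{\mu_A}{p}-\frac{\mu_B}{q},\qquad
EL_{SR}=2k+1-\frac{\mu_A}{1-q}-\frac{\mu_B}{1-p}. \]
Hence the gain from \textit{CR} is
\begin{equation}\label{gain}
G=EL_{CR}-EL_{SR}=\delta\left(\frac{\mu_A}{p(1-q)}+\frac{\mu_B}{q(1-p)}\right).
\end{equation}
\end{cor}

\begin{proof}
After the game ends, play dummy points until both quotas are used. Then $A$'s total is distributed as $X$. Let $D_C$ be the number of dummy points if $C$ wins the game, and zero otherwise, so that the length is $2k+1-D_A-D_B$. If $A$ wins, then $X-k-1$ is the number of dummy points that he takes; otherwise it is negative. Under \textit{CR} the winner serves all the dummy points, so $\mu_A=pED_A$, and similarly $\mu_B=qED_B$. Under \textit{SR} the loser serves them, so $\mu_A=(1-q)ED_A$ and $\mu_B=(1-p)ED_B$.
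\end{proof}

For equally skilled players, then, changing from \textit{SR} to \textit{CR} multiplies the expected number of unplayed points by exactly $(1-p)/p$.

\subsection{Incentive Compatibility}

It is shown in \cite{biks} that \textit{SR} and \textit{CR} are strategy-proof, meaning that throwing a point never improves a player's chance of winning. Theorem~\ref{t1} shows that this property comes with neutrality.

\begin{cor}
In a Best-of-$(2k+1)$ game, every neutral rule is strategy-proof.
\end{cor}

\begin{proof}
Every sequence of point winners is possible in honest play, so the quotas hold even when points are thrown. Draw the honest results of the $2k+1$ allotted serves in advance. In whatever order they are used, the game goes to the player with the majority of them. Throwing a point can only turn one result in the opponent's favor.
\end{proof}

\section{Win-by-Two}

\subsection{The Game-Point Rule}

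Now require the winner to have at least $k+1$ points and a lead of at least two. Write $Qr_R(A)$ for the probability that $A$ wins. \textit{CR} no longer keeps the odds: for $k=5$ and $p=q=\frac34$, it lowers this probability from $0.574$ to $0.567$ \cite[Table 3]{biks}.

A rule for Win-by-Two is also a rule for Win-by-One, since we may stop when a player reaches $k+1$. Call it \emph{doubly neutral} if, for all $p$ and $q$, it gives the win probabilities of \textit{SR} under both scoring systems. \textit{GR} achieves this by switching to \textit{SR} for each player separately, when that player reaches $k$ points.

\begin{theorem}\label{t3}
Consider a Win-by-Two game to $k+1$ points.
\begin{enumerate}
\item[(a)] A rule is doubly neutral if and only if, with probability one, it meets the following conditions, in which serve counts include the serve about to be made:
\begin{itemize}
\item when $A$ leads by $k$ to $k-1$, he has been assigned $k+1$ serves;
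\item when $A$ trails by $k-1$ to $k$, he has been assigned $k$ serves;
\item at $k$--$k$ and afterward, the winner of the previous point serves.
\end{itemize}
\item[(b)] \textit{GR} is doubly neutral. If $R$ is doubly neutral and $p+q>1$, then
\[ F_{GR}(C,j)\le F_R(C,j)\le F_{SR}(C,j) \]
for both players $C$ and all $j$, and so $EL_{SR}\le EL_R\le EL_{GR}$. If $p+q<1$, these inequalities are reversed.
\item[(c)] If $p+q>1$, then $G-1<EL_{GR}-EL_{SR}<G$, where $G$ is the Win-by-One gain \eqref{gain}. If also $k\ge2$, then $EL_{GR}>EL_{SR}$.
\end{enumerate}
\end{theorem}

To illustrate, take a game to 11 with $p=q=\frac34$. Formula \eqref{gain2} of the Appendix, applied to the entries of \cite[Table 3]{biks}, shows that \textit{GR} raises the expected length from about $16.7$ points to about $19.1$, with no change in the odds.

\subsection{Why Both Scoring Systems Appear}

Theorem~\ref{t3} would be false if we asked only that $Qr_R(A)=Qr_{SR}(A)$. Let $k=2$, and let $W_C$ be the probability under \textit{SR} that $A$ wins from a tie at 1--1 or later, with $C$ to serve. Conditioning on the next two points gives
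\[ W_A=p^2+p(1-p)W_B+(1-p)rW_A,\qquad W_B=rp+r(1-p)W_B+qrW_A, \]
and hence $pW_B=r(p+q)W_A$. Now make two exceptions to \textit{SR}:
\begin{itemize}
\item If the first two points go to $A,B$ in that order, $A$ serves the third and $B$ the fourth.
\item If the first three points go to $B,B,A$ in that order, $B$ serves the fourth.
\end{itemize}
The first exception adds $p(1-p)\delta(W_B-rW_A)=(1-p)qr\delta W_A$ to $A$'s win probability, and the second subtracts the same amount. Yet the probability of reaching 2--2 rises by
\[ p(1-p)q\delta-(1-p)qr\delta=(1-p)q\delta^2. \]
By contrast, all doubly neutral rules reach 2--2 with the same probability, as the Appendix shows.

\section{Rules That Nearly Keep the Odds}

We return to Win-by-One and write $EM_R=2k+2-EL_R$ for the expected margin of victory. If $p+q>1$, then by Theorem~\ref{t2} and Corollary~\ref{c1} every neutral rule has
\[ EM_R\ge1+\mu_A+\mu_B>E\left|X-k-\tfrac12\right|. \]
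As $k$ increases, the right side grows like $\sqrt k$ if $p=q$, and like $k$ otherwise.

Giving the serve to the trailing player, an idea studied in \cite{asu,biks}, keeps the score closer but changes the odds. \textit{MR} uses this idea only when the gap is at least $M$, and it makes the player pay back the extra serves whenever the gap is smaller. A player who comes back to win has then almost certainly repaid the debt.

\begin{theorem}\label{t4}
Consider a Best-of-$(2k+1)$ game with $p,q>\frac12$, and let
$\rho=\max\{(1-p)/p,\,(1-q)/q\}<1$.
\begin{enumerate}
\item[(a)] For every integer $M\ge1$,
\[ |Pr_{MR}(A)-Pr_{SR}(A)|\le\rho^M,\qquad EM_{MR}\le M+\frac{2\rho}{1-\rho}. \]
\item[(b)] Suppose also that $p\ne q$, and let $0<\varepsilon\le\frac12$. Among all rules with $|Pr_R(A)-Pr_{SR}(A)|\le\varepsilon$ at this pair $(p,q)$, the least expected margin is
\[ \Theta\bigl(\min\{k,\ \ln(1/\varepsilon)\}\bigr), \]
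where the implied constants depend only on $p$ and $q$.
\end{enumerate}
\end{theorem}

For example, if $p,q\ge\frac23$, then \textit{MR} with $M=7$ changes the win probabilities by less than $0.008$ and keeps the expected margin to at most 9 points, however large $k$ is.

\section{Summary and Conclusions}

A serving rule keeps the Win-by-One odds of \textit{SR} for all players exactly when it obeys the quotas of Kingston and Anderson. If serving is an advantage, \textit{CR} gives the closest games among these rules, so the recommendation of \cite{biks} cannot be improved on its own terms. If receiving is an advantage, \textit{SR} already gives the closest games. Under Win-by-Two, \textit{GR} takes the place of \textit{CR} among doubly neutral rules. When $p,q>\frac12$, accepting a small change in the Win-by-One odds allows the expected margin to stay bounded as the winning score grows.

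Two questions remain. We have not determined the longest rule that is required to keep only the Win-by-Two odds, and we have not proved the lower bound of Theorem~\ref{t4}(b) for $p=q$.

\section{Appendix}

\subsection{Theorem 1: The Neutral Rules}

The probability of a history is a product of one factor $p$, $1-p$, $r$, or $1-r$ for each point, times a \emph{weight}, which is the product of the probabilities of the rule's choices. The weight does not depend on $p$ or $q$.

A \emph{position} is a history of an unfinished game together with a choice of the next server, such that the pair has positive probability. At a position with score $x$--$y$ (we list $A$'s score first), let $\alpha$ and $\beta$ be the numbers of serves assigned to $A$ and $B$, including the next one. Then $\alpha+\beta=x+y+1$. A rule is \textit{SR} exactly when $\alpha=x+1$ at all its positions, and it is \textit{CR} exactly when $\alpha=y+1$ at all its positions. Since either player can win any point, we have the following \emph{extension property}:
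\begin{quote}
If $x\le x'\le k$ and $y\le y'\le k$, every position with score $x$--$y$ extends to a position with score $x'$--$y'$. Neither $\alpha$ nor $\beta$ decreases along the way.
\end{quote}

For $0\le x,y\le k$, say that $A$ wins the \emph{$(x,y)$-race} if he reaches $x+1$ points before $B$ reaches $y+1$. Let $\Phi_R(x,y)$ be the probability of this event. For $n=x+y+1$ and $0\le a\le n$, put
\[ H_a(x,y)=P\bigl(\Bin(a,p)+\Bin(n-a,r)>x\bigr). \]

\begin{lemma}\label{race}
Fix $R$, $x$, $y$, and $a$, and let $N$ be the set of values of $\alpha$ at positions with score $x$--$y$. Write $\Phi=\Phi_R(x,y)$ and $H_a=H_a(x,y)$.
\begin{enumerate}
\item[(i)] If $N=\{a\}$, then $\Phi=H_a$.
\item[(ii)] Suppose that $N\ne\{a\}$. If $\min N\ge a$, then $\Phi-H_a$ has the sign of $\delta$. If $\max N\le a$, it has the sign of $-\delta$. In either case there is a $c>0$, independent of $p$ and $q$, such that
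\[ |\Phi-H_a|\ge c\,|\delta|\,\min\{p,r\}^x\,\min\{1-p,q\}^y. \]
\item[(iii)] If $\Phi=H_a$ on a nonempty open set of pairs $(p,q)$, then $N=\{a\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Stop play when the race is decided, and pad it to $n$ points as follows. Extend the last position to one with score $x$--$y$, and let the servers added by this extension serve dummy points. Then the total number $\alpha^*$ of $A$'s serves belongs to $N$, and $A$ wins the race if and only if he wins more than $x$ of the $n$ points.

We realize the padded race with a deck of independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, dealt from both ends. $A$'s $i$th serve uses $U_i$, and he wins the point if $U_i<p$. $B$'s $j$th serve uses $U_{n+1-j}$, and $A$ wins the point if $U_{n+1-j}<r$. Each card is used exactly once and is chosen without looking at the unused cards, so play has the correct distribution. Put
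\[ S_b=\#\{i\le b:U_i<p\}+\#\{i>b:U_i<r\}\qquad(0\le b\le n). \]
Then $A$'s total is $S_{\alpha^*}$, so
\begin{equation}\label{deck}
\Phi=P(S_{\alpha^*}>x),\qquad H_a=P(S_a>x).
\end{equation}
This proves (i).

For (ii), suppose that $\min N\ge a$; the other case follows by interchanging the players. The sequence $S_b$ is nondecreasing if $\delta\ge0$ and nonincreasing if $\delta\le0$. So one of the events in \eqref{deck} contains the other, in the direction claimed, and they coincide if $\delta=0$.

It remains to bound the probability of their difference when $\delta\ne0$. Since $\max N>a$, there is a position, with scores at most $x$ and $y$, at which $A$ is about to make his $(a+1)$st serve. Consider the event that this position occurs, that $U_{a+1}$ lies between $p$ and $r$, and that $A$ wins exactly $x$ of the other $n-1$ points. Prescribing one suitable sequence of winners for the later points shows that its probability is at least the stated bound, where $c$ is the product of the probabilities of the rule's choices in this position. On this event, $S_{\alpha^*}=x+1>S_a$ if $\delta>0$, and $S_{\alpha^*}=x<S_a$ if $\delta<0$. In both cases exactly one of the events in \eqref{deck} occurs, which proves (ii).

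For (iii), write $\Phi$ as the sum of the probabilities of the histories that end with $A$ winning the race, without padding. This is a polynomial in $p$ and $r$ of degree at most $n$. Only histories of $n$ points contribute to degree $n$. Each consists of a position with score $x$--$y$ followed by a point for $A$, so exactly $y$ of its factors have the form $1-p$ or $1-r$. The homogeneous part of degree $n$ is therefore
\[ (-1)^y\sum_{b\in N}w_b\,p^b r^{n-b}, \]
where each $w_b$ is a sum of positive weights. Thus the polynomial $\Phi$ determines $N$. Now $H_a$ is the corresponding polynomial for the rule in which $A$ serves the first $a$ points and $B$ the rest, and for that rule the set is $\{a\}$. Polynomials that agree on a nonempty open set are identical, so (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
The game is the $(k,k)$-race, and $Pr_{SR}(A)=H_{k+1}(k,k)$ by Lemma~\ref{race}(i). By the extension property, (c) holds if and only if $\alpha=k+1$ and $\beta=k$ at every position with score $k$--$k$. So (c) implies (a) by Lemma~\ref{race}(i), and (b) implies (c) by Lemma~\ref{race}(iii). Clearly (a) implies (b).
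\end{proof}

\subsection{Theorem 2: \textit{CR} and \textit{SR} Are the Extremes}

\begin{proof}
Let $0\le j\le k$. We have
\[ F_R(A,j)=\Phi_R(k,j),\qquad F_R(B,j)=1-\Phi_R(j,k). \]
At either of the scores $k$--$j$ and $j$--$k$, we have $\alpha+\beta=k+j+1$, so the quotas of Theorem~\ref{t1} give
\[ j+1\le\alpha\le k+1. \]
At $k$--$j$, \textit{CR} always attains the lower bound and \textit{SR} the upper. At $j$--$k$, \textit{SR} always attains the lower bound and \textit{CR} the upper. Parts (i) and (ii) of Lemma~\ref{race} now give \eqref{order} when $\delta>0$, and its reverse when $\delta<0$. The weak inequalities for expected lengths follow from
\[ EL_R=2k+1-\sum_{j=0}^{k-1}\bigl(F_R(A,j)+F_R(B,j)\bigr). \]

Suppose that $\delta\ne0$ and $EL_R=EL_{CR}$. Then $F_R(C,j)=F_{CR}(C,j)$ for both players and every $j<k$, and also for $j=k$ by neutrality. By Lemma~\ref{race}(ii), $\alpha=j+1$ whenever the score is $k$--$j$, and $\beta=j$ whenever it is $j$--$k$. Take any position, with score $x$--$y$. Extending it to $k$--$y$ shows that $\alpha\le y+1$, and extending it to $x$--$k$ shows that $\beta\le x$. Since $\alpha+\beta=x+y+1$, we get $\alpha=y+1$, so $R$ is \textit{CR}.

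If instead $EL_R=EL_{SR}$, the same reasoning gives $\alpha=j+1$ at $j$--$k$ and $\beta=j$ at $k$--$j$. Then $\alpha\le x+1$ and $\beta\le y$ at every position, so $R$ is \textit{SR}.
\end{proof}

\subsection{Theorem 3: The Doubly Neutral Rules}

From any tie at $k$--$k$ or later, the game ends within two points with probability at least $\min\{p,r\}^2$. So under every rule the expected length is finite and $Qr_R(A)+Qr_R(B)=1$.

\begin{proof}[Proof of (a), sufficiency]
Suppose that $R$ meets the three conditions. A position with score $(k-1)$--$(k-1)$ extends in one step both to a position with $\alpha=k+1$ and to a position with $\alpha=k$, so it has $\alpha=k$. By Lemma~\ref{race}(i), the numbers
\[ \phi_1=\Phi_R(k,k-1),\qquad \phi_2=\Phi_R(k-1,k-1),\qquad \phi_3=\Phi_R(k-1,k) \]
are the same as under \textit{SR}. Now $A$ wins without a $k$--$k$ tie with probability $\phi_1$, and $B$ does so with probability $1-\phi_3$. The tie is reached by a point for $B$ with probability $\phi_2-\phi_1$, and by a point for $A$ with probability $\phi_3-\phi_2$. From then on, play follows \textit{SR}. So $R$ is doubly neutral. Moreover, every final score that passes through $k$--$k$ has the same probability as under \textit{SR}.
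\end{proof}

\begin{proof}[Proof of (a), necessity]
Let $R$ be doubly neutral. We examine games in which one player is very weak. If a player wins each point with probability $O(\eta)$ and $m\ge k+1$, then the probability that this player ever scores $m$ points is $O(\eta^m)$ as $\eta\to0$, because they must be among the first $2m$ points played.

By Theorem~\ref{t1}, $\alpha\in\{k,k+1\}$ at the scores $k$--$(k-1)$ and $(k-1)$--$k$. Take $p=2\eta$ and $r=\eta$. Then
\[ Qr_R(A)=\Phi_R(k,k-1)+O(\eta^{k+2}), \]
and the same holds for \textit{SR}. Hence $\Phi_R(k,k-1)-H_{k+1}(k,k-1)=O(\eta^{k+2})$. If $\alpha=k$ at some position with score $k$--$(k-1)$, Lemma~\ref{race}(ii) would make this difference at least $c\eta^{k+1}(1-2\eta)^{k-1}$ in absolute value, a contradiction. This proves the first condition. Taking $1-p=\eta$ and $q=2\eta$, and using
\[ Qr_R(B)=1-\Phi_R(k-1,k)+O(\eta^{k+2}), \]
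proves the second in the same way, by comparison with $H_k(k-1,k)$.

Suppose that the third condition fails. Let $m\ge k$ be the least integer for which it fails at one of the scores $m$--$m$, $(m+1)$--$m$, or $m$--$(m+1)$. Let $R'$ follow $R$ before the score is $m$--$m$ and follow \textit{SR} from then on. Then $R'$ meets all three conditions, so $R$ and $R'$ have the same win probabilities.

Choose a history ending at $m$--$m$ at random, with probability proportional to its weight, and let $K>0$ be the total weight of these histories. Let $u$ and $v$ be the numbers of $A$'s serves in it that he won and lost. Let $\omega=1$ if $A$ won its last point, and $\omega=0$ otherwise. The identity $\alpha=x+1$ holds at $k$--$(k-1)$ and $(k-1)$--$k$, and it persists as long as the winner serves. Applying it just before the last point gives
\begin{equation}\label{uv}
u+v=m+1-\omega.
\end{equation}
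Let $\sigma_1$ indicate that $R$ gives the next serve to $A$. Let $\sigma_2$ and $\sigma_3$ indicate that $R$ gives him the serve after that, if he wins or loses the next point, respectively. For $R'$, the corresponding indicators are $\omega$, $1$, and $0$.

Fix $\lambda>0$, and take $p=\lambda\eta$ and $r=\eta$. Under $R$, the probability that $A$ wins by $m+2$ to $m$ is
\[ K\eta^{m+2}\,E\bigl[\lambda^{u+\sigma_1+\sigma_2}\bigr]+O(\eta^{m+3}). \]
Earlier wins have the same probability under $R$ and $R'$, and later wins have probability $O(\eta^{m+3})$. It follows that $E[\lambda^{u+\sigma_1+\sigma_2}]=E[\lambda^{u+\omega+1}]$ for every $\lambda>0$. The same argument applies to $B$'s wins, with $1-p=\lambda\eta$ and $q=\eta$. We obtain two equalities in distribution:
\[ u+\sigma_1+\sigma_2\overset{d}{=}u+\omega+1,\qquad v+\sigma_1+\sigma_3\overset{d}{=}v+\omega. \]

Comparing means gives $E\sigma_2-E\sigma_3=1$. Hence $\sigma_2=1$ and $\sigma_3=0$ almost surely, and $E\sigma_1=E\omega$. Comparing second moments now gives
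\[ E[u(\sigma_1-\omega)]=E[v(\sigma_1-\omega)]=0. \]
Adding these and using \eqref{uv}, we find
\[ 0=E[(m+1-\omega)(\sigma_1-\omega)]=E[\omega(1-\sigma_1)]. \]
So $\sigma_1\ge\omega$ almost surely, and since the means are equal, $\sigma_1=\omega$. Thus $R$ follows \textit{SR} at all three scores, contrary to the choice of $m$.
\end{proof}

\begin{proof}[Proof of (b)]
Under \textit{GR}, as long as $x,y\le k$, $A$ serves at the start, after each of $B$'s first $k-1$ points, and after his own $k$th point. So for $j\le k-1$ we have $\alpha=j+2$ at $k$--$j$ and $\alpha=k$ at $j$--$k$. Taking $j=k-1$ gives the first two conditions of (a), and the third holds by definition.

Let $R$ be doubly neutral and $j\le k-1$. Extending a position from $k$--$j$ to $k$--$(k-1)$ shows that $\alpha\le k+1$ and $\beta\le k-1$. Extending from $j$--$k$ to $(k-1)$--$k$ shows that $\alpha\le k$ and $\beta\le k$. Therefore
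\[ j+2\le\alpha\le k+1\ \text{ at $k$--$j$},\qquad j+1\le\alpha\le k\ \text{ at $j$--$k$}. \]
At $k$--$j$, \textit{GR} attains the lower bound and \textit{SR} the upper; at $j$--$k$, their roles are reversed. Lemma~\ref{race} gives the inequalities for $j\le k-1$. For $j\ge k-1$, the proof of sufficiency shows that $F_R(C,j)$ is the same for all doubly neutral rules. Finally, the length is an increasing function of the loser's score, so the expected lengths are ordered as stated.
\end{proof}

\begin{proof}[Proof of (c)]
Games that reach $k$--$k$ have the same probability under \textit{GR} and \textit{SR}, and they contribute equally to the two expected lengths. In any other game, either $A$ wins the $(k,k-1)$-race or $B$ wins the $(k-1,k)$-race. When these races are padded to $2k$ points as in Lemma~\ref{race}, $A$'s totals are distributed as
\[ X_1=\Bin(k+1,p)+\Bin(k-1,r),\qquad X_2=\Bin(k,p)+\Bin(k,r), \]
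respectively. By the values of $\alpha$ found in (b), the dummy points are all served by the winner of the game under \textit{GR}, and by the loser under \textit{SR}. The argument of Corollary~\ref{c1} therefore shows that $EL_{GR}-EL_{SR}$ is given by the right side of \eqref{gain}, with $\mu_A$ and $\mu_B$ replaced by
\[ \mu_A'=E(X_1-k-1)^+,\qquad \mu_B'=E(k-1-X_2)^+. \]
Both are positive if $k\ge2$.

We obtain $X$ from $X_1$ by adding one serve by $B$, and from $X_2$ by adding one serve by $A$. Hence
\begin{align*}
\mu_A-\mu_A'&=rP(X_1\ge k+1)=r\phi_1,\\
\mu_B-\mu_B'&=(1-p)P(X_2\le k-1)=(1-p)(1-\phi_3).
\end{align*}
It follows that
\begin{equation}\label{gain2}
EL_{GR}-EL_{SR}=G-\frac{\delta}{p}\,\phi_1-\frac{\delta}{q}\,(1-\phi_3).
\end{equation}
Here $0<\delta<\min\{p,q\}$, and $\phi_1$ and $1-\phi_3$ are the positive probabilities of disjoint events. So the amount subtracted from $G$ lies strictly between 0 and 1.
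\end{proof}

\subsection{Theorem 4: The Margin Rule}

Continue to apply \textit{MR} until $n=2k+1$ points have been played, even if the game is decided earlier. Let $z_t$ be $A$'s lead after $t$ points, so that $A$ wins if and only if $z_n>0$.

\begin{lemma}\label{walk}
Let $p,q>\frac12$, and fix integers $t\le n$ and $h\ge1$. The probability that there is an $s<t$ such that $A$ serves all of the points $s+1,\dots,t$ and $z_t\le z_s-h$ is at most $\rho^h$. The same bound holds if $B$ serves these points and $z_t\ge z_s+h$.
\end{lemma}

\begin{proof}
Decide point $i$ by an independent uniform variable $V_i$, giving it to $A$ if $V_i<p$ when he serves and if $V_i<r$ when he receives. Let $\xi_i=1$ if $V_i<p$, and $\xi_i=-1$ otherwise. The first event implies that the random walk $\xi_t,\ \xi_t+\xi_{t-1},\ \dots$ reaches $-h$. By the gambler's ruin formula, this has probability at most $((1-p)/p)^h$. The second statement is symmetric.
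\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(a)]
Let $\alpha^*$ be the number of the $n$ points that $A$ serves. With the deck from Lemma~\ref{race}, we have $Pr_{MR}(A)=P(S_{\alpha^*}>k)$ and $Pr_{SR}(A)=P(S_{k+1}>k)$. Since $S_b$ is nondecreasing,
\[ -P(\alpha^*\le k,\ z_n<0)\ \le\ Pr_{MR}(A)-Pr_{SR}(A)\ \le\ P(\alpha^*\ge k+2,\ z_n>0). \]
Suppose that $\alpha^*\le k$, and let $s$ be the last point that $B$ serves. Before that point she had served at least $k$ times and $A$ at most $k$ times. She can therefore have received the serve only by trailing by at least $M$, so $z_s\ge M-1$. All later points are served by $A$, and $z_n<0$ implies $z_n\le z_s-M$. By Lemma~\ref{walk}, the probability on the left is at most $\rho^M$. If $\alpha^*\ge k+2$, then $A$ had served more often than $B$ before his last serve, and the same argument bounds the probability on the right.

Now let $h\ge1$, and suppose that $A$ wins the game by at least $M+h$. At the fixed time $t=2k+2-M-h$ he has at least $k+1$ points, so $z_t\ge M+h$. Let $s<t$ be the last time before $t$ at which $z_s=M$. Then $B$ serves all of the points $s+1,\dots,t$, so by Lemma~\ref{walk} this event has probability at most $\rho^h$. The same holds for wins by $B$. Summing over $h$ gives $EM_{MR}\le M+2\rho/(1-\rho)$.
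\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(b)]
For the upper bound, apply (a) with $M=\lceil\ln(1/\varepsilon)/\ln(1/\rho)\rceil$, and note that the margin never exceeds $k+1$.

For the lower bound, assume that $p>q$; the case $q>p$ is the same with the players interchanged. The variable $X$ of Corollary~\ref{c1} has $EX-k\ge k(p-q)$. Hoeffding's inequality gives
\[ Pr_{SR}(B)=P(X\le k)\le\exp\left(-\frac{2k^2(p-q)^2}{2k+1}\right)\le e^{-\gamma k},\qquad \gamma=\tfrac23(p-q)^2. \]
Put $T=\min\{\gamma k,\ln(1/\varepsilon)\}$. Any rule $R$ under consideration has $Pr_R(B)\le2e^{-T}$.

Let $1\le h\le k$. If the margin is at most $h$, then $B$ reaches $k+1-h$ points before the game ends. From that moment she wins the next $h$ points, and so the game, with probability at least $(1-p)^h$, because $q>1-p$. Writing $\ell=\ln(1/(1-p))$, we conclude that
\[ P(\text{margin}\le h)\le\frac{Pr_R(B)}{(1-p)^h}\le2e^{\ell h-T}. \]
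This also holds for $h=0$, trivially, and for $h>k$, since $Pr_R(B)\ge(1-p)^{k+1}$.

If $T\ge\ln4$, take $h=\lfloor(T-\ln4)/\ell\rfloor$. The margin then exceeds $h$ with probability at least $\frac12$, so $EM_R\ge(T-\ln4)/(2\ell)$. The last inequality is trivial if $T<\ln4$. Combining it with $EM_R\ge1$ gives
\[ EM_R\ge\frac{\min\{\gamma k,\ \ln(1/\varepsilon)\}}{2\ell+\ln4}. \qedhere \]
\end{proof}

\end{document}
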